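\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\SLO}{\mathrm{SLO}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\SMO}{\mathrm{SMO}}
\newcommand{\BLO}{\mathrm{BLO}}
\newcommand{\CB}{\mathrm{CB}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Distribution of a Zero Intelligence Order Book Given L1 Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero intelligence order book is considered, with unit orders, finitely many prices, rates depending on the best quotes, and independent Poisson initial queues behind the quotes. By a theorem of \v{S}m\'{\i}d, given the history of the quotes and their volumes (L1 data), the queues behind the quotes are independent, each being the sum of a binomial and a Poisson variable. A short proof of the whole theorem is given. The book is constructed so that a fixed history and the queues it leaves hidden depend on disjoint sets of independent variables. No conditional distribution has to be carried from one jump to the next, and the only tools are the lack of memory of the exponential distribution and Poisson thinning.
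\end{abstract}

\noindent Keywords: Limit Order Book, Zero Intelligence, Conditional Independence, Deferred Decisions

\section{Introduction}

In a continuous double auction, the best quotes and their volumes (L1 data) are much easier to observe than the orders waiting behind them. Yet it is those orders that decide how far the price moves when a quote is depleted.

Zero intelligence (ZI) models, such as those of \citet{Luckock03}, \citet{Smith03} and \citet{Cont10}, treat the order flow as purely random, and in them the unobserved part of the book can be described exactly. A recursive description for a general model was given by \citet{Smid12}. For unit orders, finitely many prices, quote-dependent rates and a Poisson initial book, \citet[Theorem 2.2]{Smid16} obtained the explicit result on which his maximum likelihood estimators rest: given the L1 history, the queues are independent, and each queue behind a quote is the sum of a binomial and a Poisson variable.\footnote{All numbering and comparisons concerning \citet{Smid16} refer to its arXiv version.}

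The proof in Appendix A of that paper is the simplest earlier one known to us. It represents the queues between two L1 jumps as immigration and death processes and quotes their transient distribution. It then establishes a three-part proposition on one-step conditional distributions and a lemma on compositions of binomial and Poisson laws. Finally, it runs two inductions over the jumps, one for the marginals and one for the independence. General theory does not supply the result directly: the filtering equations for partially observed chains \citep{Confortola13,Rathinam21} would still have to be solved, and the independence criteria of \citet{Didelez08} and \citet{Bowsher10} concern a fixed set of observed components, whereas here this set moves with the quotes.

The present paper proves the same theorem without any of those steps. Each period that a queue spends behind the quote is given its own independent source of randomness. The L1 process consults such a source only when the period ends. Hence the sources of the periods still in progress are unaffected by the history, which gives the independence at once, and the marginals are obtained by counting the orders that survive.

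The ingredients are classical. Leaving randomness unexamined until it is needed is the principle of deferred decisions \citep[see][]{Motwani95}. Exponential clocks running at variable speeds are used to simulate Markov chains by \citet{Gibson00} and \citet{Anderson07}. Counting survivors by thinning is the usual treatment of infinite-server queues \citep{Eick93}. The theorem itself, and the view of the book behind the quotes as a family of such queues, are taken from \citet{Smid16}; our contribution is the proof.

Section \ref{sec:zi} defines the model and states the theorem. Section \ref{sec:gzi} shows that the argument extends to non-unit events at the quotes, and Section \ref{sec:conclusion} concludes. The complete proof of the theorem is in Appendix \ref{sec:proof}.

\section{Zero Intelligence Model}
\label{sec:zi}

\subsection{Definition}
\label{ss:def}

Let the prices be $1,\dots,n$, and let $A^p_t$ and $B^p_t$ count the unit sell and buy limit orders waiting at price $p$ at time $t$. The book $\Xi_t=(A_t,B_t)\in\N_0^{2n}$ thus consists of $2n$ \emph{queues}. The ask and the bid are
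\[
a_t=\min\{p:A^p_t>0\},\qquad b_t=\max\{p:B^p_t>0\},
\]
and their volumes are $q_t=A^{a_t}_t$ and $r_t=B^{b_t}_t$. For an empty side we put $(a_t,q_t)=(n+1,0)$ or $(b_t,r_t)=(0,0)$, respectively. The \emph{L1 process} is $x_t=(a_t,b_t,q_t,r_t)$.

The book starts with $b_0<a_0$ and changes through the following events. Here $a,b$ are the current quotes and $\theta,\kappa,\rho,\vartheta,\lambda,\sigma$ are arbitrary non-negative functions.
\begin{center}
\begin{tabular}{l|l|l|l}
type $e$ & meaning & intensity $I_t(e)$ & effect\\
\hline
$\BMO$ & buy market order & $\theta(a,b)$ & $A^a\to A^a-1$\\
$\SLO(p)$ & sell limit order, $p>b$ & $\kappa(a,b,p)$ & $A^p\to A^p+1$\\
$\CA(p)$ & sell cancellation & $A^p_t\,\rho(a,b,p)$ & $A^p\to A^p-1$\\
\hline
$\SMO$ & sell market order & $\vartheta(a,b)$ & $B^b\to B^b-1$\\
$\BLO(p)$ & buy limit order, $p<a$ & $\lambda(a,b,p)$ & $B^p\to B^p+1$\\
$\CB(p)$ & buy cancellation & $B^p_t\,\sigma(a,b,p)$ & $B^p\to B^p-1$
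\end{tabular}
\end{center}
Market orders against an empty side would change nothing, so they are given intensity zero, as are events at prices outside $1,\dots,n$. Given the past up to $t$, the waiting time $\tau$ for the next event and the type $e$ of that event have density
\begin{equation}\label{eq:dyn}
I_t(e)\exp\{-\Lambda_t\tau\},\qquad \Lambda_t=\sum_{e'}I_t(e').
\end{equation}
There is no explosion, because limit orders arrive at a bounded rate and every other event removes an order.

In an L1 state $x=(a,b,q,r)$, call the sell queues with $p>a$ and the buy queues with $p<b$ \emph{hidden}, and all the other queues \emph{exposed}. The state prescribes a length $x^c$ to each exposed queue $c$, namely $q$ to the ask queue, $r$ to the bid queue and zero to the rest. By the definition of the quotes,
\begin{equation}\label{eq:local}
\text{$\Xi$ has L1 state $x$}\iff\text{$\Xi^c=x^c$ for all $c$ exposed in $x$.}
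\end{equation}
Call an event \emph{visible} if it acts on an exposed queue. By (\ref{eq:local}), these are exactly the events that change $x$. Their intensities depend on $x$ alone and add up to
\begin{multline*}
\gamma(x)=\theta(a,b)+\vartheta(a,b)+q\rho(a,b,a)+r\sigma(a,b,b)\\
+\sum_{p=b+1}^{a}\kappa(a,b,p)+\sum_{p=b}^{a-1}\lambda(a,b,p).
\end{multline*}

As for the initial book, we assume that, given $x_0$, the hidden queues are independent and Poisson, the sell queue at price $p$ having mean $\iota_p\geq0$.

\subsection{Relation to Existing Models}

This is the setting of \citet{Smid16}.\footnote{There, the independence of the initial hidden queues from the volume of their own quote is left implicit. It is needed for assertion (ii) below already when $i=1$.} As explained in Section 2.2 of that paper, it includes the model of \citet{Cont10}, that of \citet{Smith03} restricted to a bounded price range, and that of \citet{Luckock03} with discretised prices. The last one has no cancellations, so we take care to allow zero rates.

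\subsection{Distribution}

Let $t_1<t_2<\dots$ be the times of the visible events and $e_1,e_2,\dots$ their types. Put $t_0=0$ and $\Delta t_j=t_j-t_{j-1}$. The subscripts $[j]$ and $[j-]$ denote values at $t_j$ and just before $t_j$. The observed histories are
\[
\xi_{[j]}=(x_0,\Delta t_1,x_{[1]},\dots,\Delta t_j,x_{[j]}),\qquad
\xi_{[j-]}=(\xi_{[j-1]},\Delta t_j,e_j).
\]
Write $\gamma_j=\gamma(x_{[j]})$. If $\gamma_j=0$, the L1 process never moves again, so statements about the $i$-th jump are understood on the set where $\gamma_0,\dots,\gamma_{i-1}$ are positive.

Between $t_j$ and $t_{j+1}$, the sell queue at $p$ is governed by
\begin{gather*}
\kappa_{p,j}=\kappa(a_{[j]},b_{[j]},p),\qquad
\rho_{p,j}=\rho(a_{[j]},b_{[j]},p),\\
\phi_{p,j}=\kappa_{p,j}/\rho_{p,j},\qquad
\delta_{p,j}=\exp\{-\rho_{p,j}\Delta t_{j+1}\}.
\end{gather*}
If $\rho_{p,j}=0$, the product $\phi_{p,j}(1-\delta_{p,j})$ stands for its limit $\kappa_{p,j}\Delta t_{j+1}$. For $p>a_{[i-1]}$, the queue has been hidden without interruption since $t_k$, where
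\[
k=k_i(p)=\min\{l\geq0:\ a_{[j]}<p\text{ whenever }l\leq j<i\}.
\]
With this $k$, put
\begin{gather*}
\varpi_{p,i}=\prod_{j=k}^{i-1}\delta_{p,j},\qquad
\epsilon_{p,i}=\sum_{j=k}^{i-1}\phi_{p,j}(1-\delta_{p,j})\prod_{m=j+1}^{i-1}\delta_{p,m},\\
(\nu_{p,i},\iota_{p,i})=
\begin{cases}
(A^p_{[k-]},\,0)&\text{if }k>0,\\
(0,\,\iota_p\varpi_{p,i})&\text{if }k=0.
\end{cases}
\end{gather*}
All of these are functions of $\xi_{[i-]}$, since $A^p_{[k-]}=q_{[k-1]}\mathbf{1}[a_{[k-1]}=p]$ when $k>0$. Convolution of distributions is denoted by $\circ$.

\begin{theorem}[\citealp{Smid16}]\label{th:dist}
In the model of Section \ref{ss:def}, the following holds for each $i\geq1$.

\noindent(i) For $\tau\geq0$ and each event $e$ visible in $x_{[i-1]}$,
\[
\P[\Delta t_i>\tau,\,e_i=e\mid\xi_{[i-1]}]=\exp\{-\gamma_{i-1}\tau\}\,\frac{I_{[i-1]}(e)}{\gamma_{i-1}}.
\]
(ii) $A^p_{[i-]}$ equals $0$ if $p<a_{[i-1]}$ and $q_{[i-1]}$ if $p=a_{[i-1]}$, while
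\[
A^p_{[i-]}\mid\xi_{[i-]}\ \sim\ \Bi(\nu_{p,i},\varpi_{p,i})\circ\Po(\epsilon_{p,i}+\iota_{p,i})
\qquad\text{if }a_{[i-1]}<p\leq n.
\]
The symmetric statement holds for $B$.

\noindent(iii) Given $\xi_{[i-]}$, the $2n$ components of $\Xi_{[i-]}$ are mutually independent.
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{sec:proof}.
\end{proof}

\begin{remark}
In \citet{Smid16}, (iii) is stated for the sell queues only. The formula printed there for $k_i(p)$, namely $\min\{k\geq0,a_{[k]}<p\}\vee i$, is never smaller than $i$ and is evidently a misprint. Our definition is the one that yields the distributions in Example 2.3 of that paper.
\end{remark}

\noindent A small case shows both what the Theorem says and why it is true.

\begin{example}
Let $n=5$, let $\kappa$ and $\rho>0$ be constant, and put $\mu(t)=\kappa(1-e^{-\rho t})/\rho$. Suppose that the ask starts at $2$, moves to $4$ with volume $7$ at $t_1$, and returns to $2$ at $t_2$. Just before $t_3$, the sell queues at $3$, $4$ and $5$ are conditionally independent, with distributions
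\[
\Po(\mu(\Delta t_3)),\qquad
\Bi(7,e^{-\rho\Delta t_3})\circ\Po(\mu(\Delta t_3)),\qquad
\Po(\mu(t_3)+\iota_5e^{-\rho t_3}).
\]
The history does carry information about hidden orders: the queues at $3$ and $4$ finished their first hidden periods with lengths $0$ and $7$. But it says nothing about the arrivals and cancellations in their second hidden periods, nor about the queue at $5$, which has never been exposed.
\end{example}

\noindent A depleted ask moves to the first non-empty queue behind it. Hence (ii) and (iii) give the likelihood used by \citet{Smid16} for estimation.

\begin{corollary}
Let $q_{[i-1]}=1$ and $e_i\in\{\BMO,\CA(a_{[i-1]})\}$. Then, for $a_{[i-1]}<a\leq n$ and $q\geq1$,
\[
\P[a_{[i]}=a,\,q_{[i]}=q\mid\xi_{[i-]}]
=\omega_{a,q,i}\prod_{p=a_{[i-1]}+1}^{a-1}(1-\varpi_{p,i})^{\nu_{p,i}}e^{-\epsilon_{p,i}-\iota_{p,i}},
\]
where $\omega_{a,q,i}$ is the mass at $q$ of the distribution in (ii) with $p=a$, and $0^0=1$.
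\end{corollary}

\section{Generalised Model}
\label{sec:gzi}

The proof of (ii) and (iii) uses very little about the visible events. To show this, we keep the initial book and the dynamics of the hidden queues, and adopt the following features of the generalised model of \citet[Section 3]{Smid16}. Shifts of orders between prices, which are also considered there, are not treated.
\begin{description}
\item[M] Visible events may have any positive integer volume. A cancellation removes at most the volume of its quote. A market order of volume $v$ removes the $v$ best opposite orders, or all of them if there are fewer.
\item[S] When a limit order overtakes a quote, each order of the former quote is cancelled at once with probability $1-\eta$, by an independent coin toss.
\item[D] The waiting time $\Delta t_j\in(0,\infty)$ and the type $e_j$, which now includes the volume, are arbitrary measurable functions of $\xi_{[j-1]}$ and of a random variable $V_j$. The $V_j$ are independent of each other, of $\Xi_0$, of the coin tosses and of the randomness driving the hidden queues.
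\end{description}

\begin{proposition}
Under M, S and D, assertions (ii) and (iii) of Theorem \ref{th:dist} hold with $\Bi(\nu_{p,i},\eta\varpi_{p,i})$ in place of $\Bi(\nu_{p,i},\varpi_{p,i})$.
\end{proposition}

\begin{proof}
Follow Appendix \ref{sec:proof} with the $V_j$ from D. Include in $W_{c,k}$ the coins tossed if queue $c$ is overtaken at $t_k$, and regard the resulting cancellations as a part of its spell. Each order of an overtaken quote then survives with probability $\eta\varpi_{p,i}$.

The argument uses two properties of a visible event. First, it does not touch a queue that is hidden after it. Second, whether it leads to a state $z$ is decided by the previous lengths of the queues exposed in $z$. Only market orders need checking. A buy market order of volume $v$ removes nothing behind the new ask, and it produces the ask $a\leq n$ with volume $q\geq1$ if and only if $\sum_{p<a}A^p\leq v$ and $\sum_{p\leq a}A^p=v+q$. If the new ask is $n+1$, all sell queues are exposed. Sell market orders are symmetric.
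\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The conditional distribution of the ZI book of Section \ref{ss:def} given its L1 history was derived from one observation: the history depends on a hidden period of a queue only if that period is over. This replaces the step-by-step computation of conditional distributions, and it also covers non-unit visible events and immediate cancellations of overtaken quotes.

\appendix

\section{Proof of Theorem \ref{th:dist}}
\label{sec:proof}

We use the thinning property \citep[Chapter 5]{Kingman93}: if each point $s$ of a Poisson process with finite mean measure $M$ is kept independently with probability $w(s)$, then the number of points kept is $\Po(\int w\,dM)$. In particular, keeping each of $\Po(\iota)$ objects with probability $w$ leaves $\Po(\iota w)$ of them.

By conditioning, we may take $x_0$ to be deterministic. A \emph{spell} of a queue is a maximal time interval during which the queue is hidden. Each spell starts at some $t_k$, $k\geq0$.

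\subsection*{Construction of the Book}

A \emph{clock} is a unit exponential variable which is counted down and rings on reaching zero. Let countably many independent clocks run at speeds $u_l$, finitely many of them non-zero, with sum $\Lambda$. The probability that clock $l$ rings first, does so in $d\tau$, and leaves more than $y_m$ on each other clock $m$ is
\begin{equation}\label{eq:race}
u_le^{-u_l\tau}d\tau\prod_{m\neq l}e^{-u_m\tau-y_m}
=u_le^{-\Lambda\tau}d\tau\prod_{m\neq l}e^{-y_m}.
\end{equation}
So the remaining clocks are again independent unit exponentials, independent of which clock rang and when. We therefore obtain the dynamics (\ref{eq:dyn}) whenever, after each event, the speeds are set from the past so that the clocks triggering $e$ have total speed $I_t(e)$. We do this with the following mutually independent groups of clocks. A clock not in use has speed zero.
\begin{itemize}
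\item $V_j$, $j\geq1$, has one clock for each event type and is used only from $t_{j-1}$ to $t_j$. The clock of each visible event $e$ then runs at speed $I_{[j-1]}(e)$.
\item $W_{c,k}$, for a queue $c$ and $k\geq0$, is used only during the spell of $c$ starting at $t_k$, if there is one. It has two sequences of clocks. Those of the first run one after another at the arrival rate of $c$, and each adds an order. Those of the second are handed out in turn to the orders found in $c$ at $t_k$ and then to the newcomers; each runs at the cancellation rate per order and removes its order. If $c$ is hidden at time $0$, its initial length is included in $W_{c,0}$.
\end{itemize}

\subsection*{Proof of the Theorem}

\subsubsection*{Ad (i)}

The pair $(\Delta t_i,e_i)$ is given by the first ring in $V_i$. This group is independent of $\xi_{[i-1]}$, and its speeds are determined by $x_{[i-1]}$ and sum to $\gamma_{i-1}$. Thus (i) follows by integrating (\ref{eq:race}).

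\subsubsection*{Ad (ii) and (iii)}

\emph{Fixing the history.} Each $(\Delta t_j,e_j)$ is a function of $V_j$ and $x_{[j-1]}$, so $\xi_{[i-]}$ is a function of $V=(V_1,\dots,V_i)$ and $x_{[1]},\dots,x_{[i-1]}$. The product distribution claimed for $\Xi_{[i-]}$ depends only on $\xi_{[i-]}$. By the tower property, it is therefore enough to obtain it conditionally on $V$ and these states.

So fix the value of $V$, which leaves the distribution of the $W_{c,k}$ unchanged. Then fix one of the countably many events
\[
H=[x_{[j]}=z_j\text{ for }0\leq j<i]
\]
with positive probability and with all $\gamma(z_j)>0$. On $H$, the times and types of the first $i$ visible events are constants $\bar t_j,\bar e_j$. So are, up to $\bar t_i$, the spells and their arrival and per-order cancellation rates. A spell of $c$ starting at $\bar t_k$ with $0<k<i$ starts with the constant length $z_{k-1}^c$, because a queue becomes hidden only when a limit order lands in front of it. Call all these constants the \emph{script}.

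\medskip\noindent
\emph{Independence.} For every spell in the script, run its group $W_{c,k}$ according to the script, \emph{whether or not $H$ occurs}. For $1\leq j\leq i$, let $Y_j^c$ be the resulting length just before $\bar t_j$ if $c$ is hidden in $z_{j-1}$, and let $Y^c_j=z^c_{j-1}$ otherwise. Thus $Y_j^c$ is either a constant or a function of the group of a single spell.

If $x_{[m]}=z_m$ for all $m<j$, the true book follows the script until $\bar t_j$, so that $\Xi_{[j-]}=Y_j$ and $e_j=\bar e_j$. Hence $\Xi_{[i-]}=Y_i$ on $H$. Looking at the first $j$, if any, with $x_{[j]}\neq z_j$, we also see that
\[
H=\bigcap_{j=1}^{i-1}\bigl[\text{$\bar e_j$ turns $Y_j$ into a book with L1 state $z_j$}\bigr].
\]
By (\ref{eq:local}), the $j$-th condition involves $Y^c_j$ only for $c$ exposed in $z_j$. Such a $Y_j^c$ is either constant or comes from a spell that ends at $\bar t_j$. Therefore $H$ is determined by the groups of the spells that have \emph{ended} by $\bar t_{i-1}$. The non-constant components of $Y_i$, in contrast, come from the spells \emph{in progress} after $\bar t_{i-1}$, a different one for each queue. Distinct spells have independent groups, so $H$ and the components of $Y_i$ are mutually independent. Consequently, given $H$, the components of $\Xi_{[i-]}$ are independent and have the unconditional distributions of the $Y_i^c$.

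\medskip\noindent
\emph{Counting the survivors.} For exposed queues, $Y_i^c$ is the constant stated in (ii). By symmetry, it remains to consider the sell queue at $p>a_{[i-1]}$, whose spell starts at $\bar t_k$ with $k=k_i(p)$. Let $\bar\kappa(s)$ and $\bar\rho(s)$ be its scripted rates, which are deterministic. An order that receives its clock at time $s$ survives until $\bar t_i$ with probability
\[
w(s)=\exp\Bigl\{-\int_s^{\bar t_i}\bar\rho(u)\,du\Bigr\},
\]
independently of the other orders. Since $w(\bar t_k)=\varpi_{p,i}$, the orders found at the start leave $\Bi(\nu_{p,i},\varpi_{p,i})$ survivors if $k>0$, and $\Po(\iota_p\varpi_{p,i})=\Po(\iota_{p,i})$ survivors if $k=0$. The newcomers form a Poisson process with intensity $\bar\kappa$. By thinning, they add an independent Poisson number of survivors, with mean
\[
\int_{\bar t_k}^{\bar t_i}\bar\kappa(s)w(s)\,ds
=\sum_{j=k}^{i-1}\Bigl(\int_0^{\bar t_{j+1}-\bar t_j}\kappa_{p,j}e^{-\rho_{p,j}u}\,du\Bigr)\prod_{m=j+1}^{i-1}\delta_{p,m}
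=\epsilon_{p,i}.
\]
This is the distribution in (ii), so (ii) and (iii) are proved. \qed

\end{document}
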